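# Efficient estimation of the $K$ function of an arbitrary stationary point process

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work considers estimating the $K$ function of a stationary point process on $\mathbb R^d$ from independent realizations observed in many bounded convex windows. For Poisson processes on line segments, Stein, Quashnock and Loh (2000) showed that a modified rigid motion estimator is asymptotically best within a particular class. We find the exact local asymptotic minimax risk, over all estimators, at every stationary process that has finite fourth moments and whose $K$ function is continuous at the distance of interest. A single explicit estimator attains this risk at all such processes. Under the Poisson model it equals the modified rigid motion estimator with overwhelming probability. For segments of equal length, we also show that the modified rigid motion estimators are efficient at all distances essentially only under the Poisson model, and that their efficiency can be arbitrarily close to 0.

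Key words: Reduced second moment function; edge correction; local asymptotic minimax; control variates; locally stationary measure

## 1. *Introduction*

The second-order behavior of a stationary point process with intensity $\lambda$ is usually summarized by its $K$ function, where $\lambda K(t)$ is the mean number of further events at distance at most $t$ from a typical event. Pairs of events that straddle the boundary of an observation window are lost, and there are many ways to compensate. When the data consist of many small windows, as in Baddeley, et al. (1993) and Baddeley and Gill (1997), the choice affects the leading term of the variance. It then makes sense to ask which choice is best.

Stein, Quashnock and Loh (2000), hereafter SQL, studied this question for $p$ segments of the line. Their Proposition 1 concerns the rigid motion estimator of Ohser and Stoyan (1981) as modified by Stein (1993). For a Poisson process, its mean squared error exceeds by at most $O(p^{-2})$ that of any estimator formed from a bounded unbiased edge correction and a centered sum over single events. SQL also showed that for mixed Poisson processes, a modification based on Picka (1996) does better still, and they recommended it for general use.

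Related modifications appear in Landy and Szalay (1993), Hamilton (1993) and Stoyan and Stoyan (2000). More recently, Pawlas (2011) compared methods of pooling windows by simulation, and Vargas-Magaña, et al. (2013) optimized over a finite family of ratios of pair counts. These works compare estimators within specified families. To our knowledge, the best attainable variance has not been determined for a general stationary process.

This work determines that variance and attains it. The process need not be Poisson, the competing estimators are unrestricted, and the dimension is arbitrary.

Section 2 defines the estimator. Like that of Stein (1993), it subtracts unbiased estimators of 0, which here compare how often a set and its translates are empty. Fitting a growing number of such terms by least squares is a known device. See Portier and Segers (2019) and especially Peng and Schick (2005), who obtain efficient estimators for bivariate laws with equal marginals, following the treatment of known marginals by Bickel, Ritov and Wellner (1991).

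Section 3 gives the main theorem. The difficult part is the lower bound, because a law that looks stationary inside a window need not come from a stationary process. For lattice processes in two or more dimensions, this extension problem is even undecidable (Pivato 2001, Goldstein, et al. 2017). We show that after slightly shrinking the windows, a *signed* stationary extension always exists, and that this is enough. The construction is related to Pivato's use of Fourier expansions and periodic configurations to perturb extendible laws on a finite alphabet. Sueishi (2026) constructs stationary alternatives in a different way, for moment restrictions on a single time series.

Section 4 returns to segments and determines when the estimators studied by SQL attain the bound. The appendix contains the proofs.

## 2. *Methodology*

A configuration $\xi$ is a locally finite subset of $\mathbb R^d$, a point process $M$ is a random configuration, and $M(D)$ is its number of events in $D$. Fix $0<r_0<r_1$ and let $B$ be the closed ball of radius $r_1$ about the origin. Let $\mathcal W$ be the set of compact convex subsets of $B$ that contain the ball of radius $r_0$ about the origin. It is compact in the Hausdorff metric.

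Let $\mathcal P$ be the set of stationary laws with positive intensity and $EM(B)^4<\infty$. Define $\rho(P,P')$ as the Prokhorov distance, for the vague topology on configurations, plus $|E_PM(B)^4-E_{P'}M(B)^4|$. Convergence in $\rho$ means weak convergence together with uniform integrability of $M(B)^4$.

We observe $M_j\cap W_j$ for $j=1,\ldots,p$ and estimate $K=K_P(t)$ for a fixed $t>0$. We assume:

(A) $M_1,M_2,\ldots$ are independent with a common law in $\mathcal P$.

(B) The $W_j$ are nonrandom elements of $\mathcal W$, and the empirical distribution $F_p$ of $W_1,\ldots,W_p$ converges weakly to some $F$.

(C) $\gamma(z)=\int|W\cap(W+z)|\,F(dW)$ is positive for $|z|\le t$.

By stationarity, centering the windows loses nothing. When $d=1$, (B) and (C) are the conditions on the segments in Proposition 1 of SQL, apart from the convergence of $F_p$. That convergence can always be arranged by passing to subsequences, along which our proofs apply unchanged.

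Define $\gamma_p$ like $\gamma$ with $F_p$ in place of $F$. Then $\gamma_p\to\gamma$ uniformly, and we take $p$ large enough that $\gamma_p(z)$ is bounded away from 0 for $|z|\le t$. Let $b$ be the volume of a ball of radius $t$ and put
$$
\varphi_p(z)=\frac{1\{|z|\le t\}}{\gamma_p(z)},\qquad h_p(x)=\frac1b\int_W\varphi_p(x-y)\,dy .
$$
We need four functions of $(W,\xi\cap W)$:
$$
\Phi_p=\sum_{x\ne y\in\xi\cap W}\varphi_p(x-y),\quad L_p=\frac{\#(\xi\cap W)}{\gamma_p(0)},\quad G_p=\sum_{x\in\xi\cap W}h_p(x),\quad J_p=\int_Wh_p(x)\,dx .
$$
A bar denotes the average of such a function over the $p$ observations. Campbell's formula gives, for every stationary law,
$$
E\bar\Phi_p=\lambda^2K,\qquad E\bar L_p=E\bar G_p=\lambda,\qquad \bar J_p=1.\tag{1}
$$
Dropping the subscript $p$ means that $F$ replaces $F_p$. The means of $\Phi,L,G,J$ under $F\times P$ are also given by (1).

With $e_p=1/\{p\gamma_p(0)\}$, the rigid motion estimator and its Stein and Picka modifications are
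$$
\tilde K=\frac{\bar\Phi_p}{\bar L_p(\bar L_p-e_p)},\qquad 
\hat K=\tilde K-2b\,\frac{\bar G_p-\bar L_p}{\bar L_p},\qquad 
\breve K=\frac{\bar\Phi_p}{\bar G_p(\bar G_p-e_p)} .
$$
These estimators, and $K^*$ below, are set to 0 if fewer than two events are observed. Their linearizations correspond to $c=0$, $c=b$ and $c=K$, respectively, in
$$
\psi_c=\lambda^{-2}\Phi-2\lambda^{-1}\{KL+c(G-L)\}+KJ.\tag{2}
$$

We next construct unbiased estimators of 0. Let $C$ be a finite, possibly empty, union of closed dyadic cubes and put $Y_C=1\{\xi\cap C=\emptyset\}$. The set $\mathcal W_C=\{W:C\subset\operatorname{int}W\}$ is open in $\mathcal W$. Fix a countable set $\mathcal A_C$ that is uniformly dense among the continuous functions $\mathcal W\to[0,1]$ vanishing off $\mathcal W_C$. For a dyadic vector $z$, $a\in\mathcal A_C$ and $a'\in\mathcal A_{C+z}$, consider
$$
\Bigl(\int a'\,dF_p\Bigr)a(W)\,Y_C-\Bigl(\int a\,dF_p\Bigr)a'(W)\,Y_{C+z}.\tag{3}
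$$
Enumerate the quadruples $(C,z,a,a')$ once and for all, and call the resulting functions $u_{p1},u_{p2},\ldots$. Each depends only on $(W,\xi\cap W)$, is bounded by 1, and satisfies $E\bar u_{pi}=0$ for every stationary law. When the windows are equal, (3) is just a multiple of $Y_C-Y_{C+z}$.

Let $m=\lceil\log p\rceil$ and $u_p=(u_{p1},\ldots,u_{pm})^\top$. Let $\hat\psi$ be (2) with $c=b$, with $F_p$ in place of $F$, and with $(\bar L_p,\tilde K)$ in place of $(\lambda,K)$. Define
$$
\tilde v_i=\overline{u_{pi}\hat\psi},\qquad \hat v_i=\tilde v_i\,1\{p^{-1/4}<|\tilde v_i|\le m\},\qquad \hat\Sigma=\overline{u_pu_p^\top}.
$$
The proposed estimator is
$$
K^*=\hat K-\hat\beta^\top\bar u_p,\qquad \hat\beta=(\hat\Sigma+m^{-1}I)^{-1}\hat v.\tag{4}
$$
It uses no knowledge of $P$ or $F$.

## 3. *Asymptotic theory for an arbitrary stationary process*

Let $u_1,u_2,\ldots$ be the functions (3) with $F$ in place of $F_p$, and let $\mathcal U$ be their closed linear span in $L^2(F\times P)$. Write $s$ for the residual of $\psi_b$ after projection on $\mathcal U$, and define
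$$
V(P)=\|s\|^2=\min_{u\in\mathcal U}\|\psi_b-u\|^2.\tag{5}
$$

**Theorem 1.** *Suppose (A)–(C) hold, $P\in\mathcal P$, and $K_P$ is continuous at $t$.*

*(a) For every sequence of estimators $T_p$ and every $\epsilon>0$,*
$$
\liminf_{p\to\infty}\ \sup_{P'\in\mathcal P:\ \rho(P',P)<\epsilon}\ pE_{P'}\{T_p-K_{P'}(t)\}^2\ge V(P).
$$

*(b) For every sequence $P_p\to P$ in $\mathcal P$,*
$$
\limsup_{p\to\infty}\ pE_{P_p}\{K^*-K_{P_p}(t)\}^2\le V(P).
$$
*If the windows are all equal, then under $P$, $p^{1/2}(K^*-K)$ converges in distribution to $N(0,V(P))$.*

*(c) If $P$ is Poisson, then $V(P)=2\lambda^{-2}\int_{|z|\le t}\gamma(z)^{-1}dz$, and $E_P(K^*-\hat K)^2=O(p^{-k})$ for every $k$.*

Parts (a) and (b) together give
$$
\lim_{\epsilon\downarrow0}\ \limsup_{p\to\infty}\ \inf_{T_p}\ \sup_{\rho(P',P)<\epsilon}pE_{P'}\{T_p-K_{P'}(t)\}^2=V(P),
$$
and show that $K^*$ attains this value at every $P$ in the theorem. The criterion is the local minimax risk of Hájek (1972). Some such criterion is unavoidable once all estimators compete, since a constant estimator has no error at a law for which it happens to be right. No mixing or smoothness is assumed, and the continuity condition excludes at most countably many $t$.

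By (c), the mean squared errors of $K^*$ and $\hat K$ under the Poisson model differ by less than any power of $p^{-1}$. Hence Proposition 1 of SQL, including its $O(p^{-2})$ remainder, holds for $K^*$ as well.

The lower bound also holds over smaller sets of alternatives. The supremum in (a) may be restricted to ergodic laws. Moreover, say that $P$ *has densities* if on every bounded set it is absolutely continuous with respect to a Poisson law. For such $P$, (a) remains true when the total variation distance between the laws of $M\cap B$ is added to $\rho$. The appendix proves both statements.

## 4. *Efficiency of the rigid motion estimators*

Now let $d=1$ and suppose that, after a change of origin, every window is $[0,Q]$, with $t<Q$. By the delta method, $p^{1/2}(\tilde K-K)$, $p^{1/2}(\hat K-K)$ and $p^{1/2}(\breve K-K)$ are asymptotically normal with variances
$$
\tilde V=\|\psi_0\|^2,\qquad \hat V=\|\psi_b\|^2,\qquad \breve V=\|\psi_K\|^2 .
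$$
Each is at least $V=V(P)$. The next result is a converse to the optimality of $\hat K$ under the Poisson model.

**Proposition 2.** *Suppose $P\in\mathcal P$ has densities and $K_P(Q)>0$.*

*(a) If $M\cap[0,Q]$ is Poisson, then $\hat V=V$ for all $t<Q$. Otherwise $\hat V>V$ for all $t$ sufficiently near $Q$.*

*(b) If $M\cap[0,Q]$, given that it is nonempty, has the law of a homogeneous Poisson process given that it is nonempty, then $\breve V=V$ for all $t<Q$. Otherwise $\breve V>V$ for all $t$ sufficiently near $Q$.*

For example, take a mixed Poisson process with a positive, nondegenerate random intensity $\Lambda$. Its Janossy densities $E(\Lambda^ne^{-\Lambda Q})$ are strictly log-convex in $n$, so the condition in (b) fails. Thus $\breve K$, which SQL found to be the best of the three estimators for this model, is strictly improved by $K^*$ for $t$ near $Q$.

The loss of efficiency is unbounded. The simulations in SQL include segments of length 2.55 and renewal processes with gamma waiting times of shapes 2 and 6. It suffices to let the shape grow.

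**Proposition 3.** *Let $Q=2.55$ and $1<t<2$. Let $P_k$ be the stationary renewal process whose waiting times are gamma with shape $k$ and mean 1. As $k\to\infty$, $V(P_k)\to0$, whereas $\tilde V$, $\hat V$ and $\breve V$ have positive limits.*

## 5. *Summary*

For replicated observations of a stationary point process, the best attainable first-order risk in estimating $K(t)$ is the residual variance (5), and the estimator (4) attains it. Under the Poisson model, the additional terms in (4) switch themselves off. For other processes they can reduce the asymptotic variance by an arbitrarily large factor.

Away from the Poisson model, our results concern only the leading term of the risk. The choice $m=\lceil\log p\rceil$ and the threshold in $\hat v$ were made to simplify the proofs, and we have not studied how to make these choices in finite samples. The lower bound is for the model in which only stationarity is known, so knowledge of isotropy might permit a smaller risk.

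## Appendix. *Proofs*

We write $\lesssim$ for an inequality that holds for large $p$ up to a constant independent of $p$ and $i$.

**Proof of Theorem 1(b).** Let $\lambda_p$ and $K_p$ belong to $P_p$. Let $\psi^{(p)}$ be $\psi_b$ computed from $(F_p,P_p)$, and let $E_p$ denote integration with respect to $F_p\times P_p$. For any square integrable $f$ we have $E\bar f=E_pf$ and $p\operatorname{var}\bar f\le E_pf^2$.

Under $F\times P$, almost surely no event lies on the boundary of $W$ or of a dyadic cube. By the continuity of $K_P$, almost surely no two events are exactly $t$ apart. At any $(W,\xi)$ with these properties, the functions $\Phi_p,L_p,G_p,J_p,u_{pi}$ converge to $\Phi,L,G,J,u_i$ along every sequence of arguments tending to $(W,\xi)$. They are all $\lesssim1+M(B)^2$, whose square is uniformly integrable. The extended continuous mapping theorem therefore shows that
$$
\text{their first and joint second moments under }F_p\times P_p\text{ converge to those under }F\times P.\tag{6}
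$$
In particular, $\lambda_p\to\lambda$ and $K_p\to K$.

We first linearize $\hat K$. Put
$$
\Delta=|\bar\Phi_p-\lambda_p^2K_p|+|\bar L_p-\lambda_p|+|\bar G_p-\lambda_p|+p^{-1}.
$$
The variables $p\Delta^2$ are uniformly integrable. Indeed, truncate the summands at a fixed level. The centered and normalized sums of the truncated parts have bounded fourth moments, and those of the remaining parts have uniformly small second moments.

Let $\Omega=\{\bar L_p\ge\lambda/2\}$. Hoeffding's inequality, applied to $L_p$ truncated at a large fixed level, shows that $\Omega^c$ has probability exponentially small in $p$. If $n$ events are observed in all, then $\bar\Phi_p\lesssim n(n-1)/p$ and $\bar G_p\lesssim\bar L_p$, so $|\hat K|\lesssim p$. We always have $|\overline{\psi^{(p)}}|\lesssim\Delta$. On $\Omega$, we have $|\tilde K-K_p|+|\hat K-K_p|\lesssim\Delta$, and Taylor's theorem then gives
$$
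|\hat K-K_p-\overline{\psi^{(p)}}|\lesssim\min(\Delta,\Delta^2).
$$
It follows that
$$
pE\bigl(\hat K-K_p-\overline{\psi^{(p)}}\bigr)^2\to0.\tag{7}
$$

We next replace $\hat\beta$ by a nonrandom vector. Take $\hat v=0$ when fewer than two events are observed, and let
$$
v=E_p(u_p\psi^{(p)}),\qquad\Sigma=E_p(u_pu_p^\top),\qquad\beta=(\Sigma+m^{-1}I)^{-1}v.
$$
On $\Omega$, $\hat\psi-\psi^{(p)}$ is a linear combination of the nonnegative functions $\Phi_p,L_p,G_p,J_p$ with coefficients of size $\lesssim\Delta$. Hence, on $\Omega$,
$$
|\tilde v_i-v_i|\lesssim\bigl|\overline{u_{pi}\psi^{(p)}}-v_i\bigr|+\Delta(1+\Delta).\tag{8}
$$
The right side has expectation $\lesssim p^{-1/2}$. For large $p$, $|v_i|\le m/2$ for all $i$, and then $|\hat v_i-v_i|\le|\tilde v_i-v_i|+p^{-1/4}$. Since also $|\hat v_i|\le m$, we get $E|\hat v-v|\lesssim mp^{-1/4}$.

In the Frobenius norm, $E\|\hat\Sigma-\Sigma\|\le mp^{-1/2}$. Both $|\hat\beta|$ and $|\beta|$ are at most $m^3$, and
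$$
\hat\beta-\beta=(\hat\Sigma+m^{-1}I)^{-1}\{\hat v-v-(\hat\Sigma-\Sigma)\beta\}.
$$
Thus $E|\hat\beta-\beta|\lesssim m^5p^{-1/4}$, and so $E|\hat\beta-\beta|^4\lesssim m^{14}p^{-1/4}$. Each coordinate of $\bar u_p$ has mean 0 and is an average of bounded independent variables, so $E|\bar u_p|^4\lesssim m^2p^{-2}$. By the Cauchy–Schwarz inequality,
$$
pE\{(\hat\beta-\beta)^\top\bar u_p\}^2\lesssim m^8p^{-1/8}\to0 .
$$

Together with (7), this shows that $K^*-K_p$ is the average of $\psi^{(p)}-\beta^\top u_p$ plus a term that is $o(p^{-1/2})$ in $L^2$. This average has mean 0 and variance at most $p^{-1}E_p(\psi^{(p)}-\beta^\top u_p)^2$. Now $\beta$ minimizes $E_p(\psi^{(p)}-\alpha^\top u_p)^2+|\alpha|^2/m$ over $\alpha$. Comparing with a fixed, finitely supported $\alpha$ and using (6),
$$
\limsup E_p(\psi^{(p)}-\beta^\top u_p)^2\le\Bigl\|\psi_b-\sum_i\alpha_iu_i\Bigr\|^2 .
$$
The infimum of the right side is $V(P)$, which proves the risk bound.

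If the windows are equal and $P_p=P$, then $\psi^{(p)}=\psi_b$ and $\beta^\top u_p\in\mathcal U$. By Pythagoras' theorem, $\psi_b-\beta^\top u_p\to s$ in $L^2$. Hence $K^*-K=\bar s+o_P(p^{-1/2})$, and the central limit theorem applies. ∎

**Proof of Theorem 1(c).** Here $K=b$. Fix $W$ and $C\subset W$. Given $Y_C=1$, the events in $W$ form a Poisson process on $W\setminus C$. Writing $[D,D']=\int_D\int_{D'}\varphi_p(x-y)\,dx\,dy$, we obtain
$$
E(\psi^{(p)}Y_C)=e^{-\lambda|C|}\bigl\{[W\setminus C,W\setminus C]-2[W\setminus C,W]+[W,W]\bigr\}=e^{-\lambda|C|}[C,C].\tag{9}
$$
This does not depend on $W$ and is unchanged when $C$ is translated. Therefore $v=0$.

Poisson counts have moments of all orders. By the Marcinkiewicz–Zygmund inequality, every moment of $p^{1/2}$ times the right side of (8) is thus bounded, uniformly in $i$. Markov's inequality gives $P(\hat v\ne0)=O(p^{-k})$ for all $k$. Since $|K^*-\hat K|\le m^4\,1\{\hat v\ne0\}$, the second assertion follows.

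The same calculation with $F$ in place of $F_p$ gives $s=\psi_b$. For fixed $W$, $\lambda^2\psi_b$ is the off-diagonal double integral of $\varphi(x-y)$ with respect to the compensated Poisson process on $W$. Its second moment is $2\lambda^2\int_W\int_W\varphi(x-y)^2dx\,dy$. Integrating over $W$ gives the formula for $V(P)$. ∎

The lower bound rests on the following lemma. For a finite signed measure $\mu$ on configurations, $\mu|_D$ denotes its image under $\xi\mapsto\xi\cap D$, and $\mu(f)=\int f\,d\mu$.

**Lemma 4.** *Let $f\in L^2(F\times P)$ be a function of $(W,\xi\cap W)$ that has mean 0 and is orthogonal to $\mathcal U$. Put $\nu_W(d\xi)=f(W,\xi)P(d\xi)$. There is a set $\mathcal W_0$ with $F(\mathcal W_0)=1$ for which the following hold.*

*(i) Let $W,W'\in\mathcal W_0$. Then $\nu_W$ has total mass 0. If $z\in\mathbb R^d$ and $D$ is a Borel set with $D\subset\operatorname{int}W$ and $D+z\subset\operatorname{int}W'$, then $\nu_{W'}|_{D+z}$ is the translate by $z$ of $\nu_W|_D$.*

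*(ii) For every $\theta\in(0,1)$, there are a law $R\in\mathcal P$ and a stationary signed measure $\nu$, with total mass 0 and a density in $L^2(R)$, such that $\nu|_{\theta W}=\nu_W|_{\theta W}$ for all $W\in\mathcal W_0$.*

**Proof.** Orthogonality to the $u_i$ says that
$$
\iint a(W)a'(W')\{\nu_W(Y_C)-\nu_{W'}(Y_{C+z})\}\,F(dW)F(dW')=0
$$
for all $a\in\mathcal A_C$ and $a'\in\mathcal A_{C+z}$. So the expression in braces vanishes almost everywhere on $\mathcal W_C\times\mathcal W_{C+z}$. Taking $z=0$ shows that $\nu_W(Y_C)$ is almost everywhere constant on $\mathcal W_C$. The constants for $C$ and $C+z$ agree whenever $\mathcal W_C$ and $\mathcal W_{C+z}$ both have positive measure.

Remove from $\mathcal W$ the countably many exceptional null sets, those $\mathcal W_C$ that are null, and those $W$ with $f(W,\cdot)\notin L^2(P)$. On the remaining set $\mathcal W_0$,
$$
\nu_W(Y_C)=\nu_{W'}(Y_{C+z})\qquad\text{if } C\subset\operatorname{int}W,\ C+z\subset\operatorname{int}W',
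$$
for dyadic $z$. This extends to all $z$, because $Y_{C+z_n}\to Y_{C+z}$ $P$-almost surely when $z_n\to z$.

The case $C=\emptyset$ shows that the total mass of $\nu_W$ is constant on $\mathcal W_0$, hence 0. Now let $O=\operatorname{int}W\cap(\operatorname{int}W'-z)$. The events $\{Y_C=1\}$ with $C\subset O$ form a $\pi$-system containing the whole space. They generate the $\sigma$-field of $\xi\cap O$, since configurations have no multiple points. This proves (i).

For (ii), choose $\delta>0$ with $2\delta\sqrt d<(1-\theta)r_0$. By convexity, every point within $2\delta\sqrt d$ of $\theta W$ lies in $\operatorname{int}W$. Partition $\mathbb R^d$ into the cells $\delta(i+[0,1)^d)$, $i\in\mathbb Z^d$. In the rest of this proof, $S$, $S'$ and $D$ are finite unions of cells.

Call $S$ admissible if $S+z\subset\operatorname{int}W$ for some $z$ and some $W\in\mathcal W_0$. In that case let $\sigma_S$ be the translate by $-z$ of $\nu_W|_{S+z}$. By (i), $\sigma_S$ does not depend on the choice of $(z,W)$, and translating $S$ translates $\sigma_S$. Also $\sigma_S|_{S'}=\sigma_{S'}$ for $S'\subset S$, and $\sigma_\emptyset=0$. Define
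$$
\mu_S=\sum_{S'\subset S}(-1)^{\#(S\setminus S')}\sigma_{S'},
$$
where $\#$ counts cells. If some cell of $S$ is not in $D$, the terms of $\mu_S|_D$ cancel in pairs. This observation and Möbius inversion give, for admissible $S$ and $D$,
$$
\mu_S|_D=1\{S\subset D\}\,\mu_S,\qquad \sum_{S\subset D}\mu_S=\sigma_D.\tag{10}
$$

Let $\ell>4r_1$ be an integer multiple of $\delta$ and let $\Gamma=\ell\mathbb Z^d$. Write $\mu^\circ$ for the image of $\mu$ under the periodization $\xi\mapsto\xi+\Gamma$. Admissible sets have diameter at most $2r_1$, so the nonempty ones fall into finitely many classes modulo $\Gamma$. Let $\mathcal S$ contain one member of each class and put
$$
\nu^0=\sum_{S\in\mathcal S}\mu_S^\circ .
$$
Each term depends only on the class of $S$, and translation by an element of $\delta\mathbb Z^d$ permutes the classes. Hence $\nu^0$ is a finite signed measure of total mass 0 that is invariant under $\delta\mathbb Z^d$.

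If $D$ is admissible, at most one of the sets $S+y$, $y\in\Gamma$, meets $D$. Since $\mu_S$ has total mass 0, it follows that $\mu_S^\circ|_D=\sum_{y\in\Gamma}\mu_{S+y}|_D$. By (10), $\nu^0|_D=\sigma_D$.

Let $\nu$ be the average of the translates of $\nu^0$ by $z\in[0,\delta)^d$. It is stationary. Fix $W\in\mathcal W_0$ and such a $z$. The union of the cells meeting $\theta W-z$ lies in $\operatorname{int}W$, so $\nu^0|_{\theta W-z}=\nu_W|_{\theta W-z}$. By (i), the translate of this measure by $z$ is $\nu_W|_{\theta W}$. Averaging over $z$ gives $\nu|_{\theta W}=\nu_W|_{\theta W}$.

Finally, average the translates of
$$
\sum_{S\in\mathcal S}\ \sum_{S'\subset S}(P|_{S'})^\circ
$$
by $z\in[0,\ell)^d$, and normalize to obtain a probability law $R$. It is stationary and inherits a positive intensity and finite fourth moments from $P$. Note that $\nu$ is also the average of the translates of $\nu^0$ over $[0,\ell)^d$. Each of the finitely many $\sigma_{S'}$ involved has a density in $L^2(P|_{S'})$. The Cauchy–Schwarz inequality therefore bounds $|\nu(w)|$ by a constant times $R(w^2)^{1/2}$ for all bounded measurable $w$. Hence $\nu$ has a density in $L^2(R)$. ∎

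**Proof of Theorem 1(a).** We may assume $V=V(P)>0$. Apply Lemma 4 with $f=s$ and let $0<\eta<1$. Let $P_0$ be the image of $(1-\eta)P+\eta R$ under the dilation $\xi\mapsto\xi/\theta$. The image of $\nu$ under the same map is $gP_0$ for some $g\in L^2(P_0)$ with mean 0. Since $P_0$ and $gP_0$ are stationary, $g$ is almost surely invariant under each translation.

Write $E$ and $E_0$ for integration with respect to $F\times P$ and $F\times P_0$. Let $w\in L^2(F\times P_0)$ be a function of $(W,\xi\cap W)$. Then $w(W,\xi/\theta)$ depends on $\xi$ only through $\xi\cap\theta W$, so Lemma 4(ii) gives
$$
E_0(gw)=E\{s(W,M)\,w(W,M/\theta)\}.\tag{11}
$$
Let $\psi^0$ be $\psi_b$ with the values of $\lambda$ and $K$ that belong to $P_0$, and define
$$
\mathcal I(g)=E_0\bigl\{E_0(g\mid W,M\cap W)^2\bigr\},\qquad \dot k(g)=E_0(g\psi^0).
$$
The right side of (11) is at most $\{V E_0w^2/(1-\eta)\}^{1/2}$. Taking $w=E_0(g\mid W,M\cap W)$ yields
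$$
\mathcal I(g)\le V/(1-\eta).
$$

Now let $\theta\to1$. The law of $M/\theta$ under $P$ converges to $P$ in $\rho$, so we can let $\eta=\eta(\theta)\to0$ fast enough that $P_0\to P$. By (6), the values of $\lambda$ and $K$ converge. Hence $\psi^0(W,M/\theta)\to\psi_b(W,M)$ almost surely, and these functions are dominated by a constant times $1+M(B)^2$. By (11), $\dot k(g)\to E(s\psi_b)=V$.

Given $0<V'<V$, we may thus fix $\theta$ and $\eta$ such that
$$
\rho(P_0,P)<\epsilon,\qquad \dot k(g)^2/\mathcal I(g)>V'.
$$
Here $\mathcal I(g)>0$ because $\dot k(g)\ne0$. Both $\dot k$ and $\mathcal I$ are continuous on $L^2(P_0)$. After truncating and recentering $g$, we may therefore assume that it is also bounded. It remains almost surely invariant under each translation.

For small $\tau_0$ and $|\tau|\le\tau_0$, the law $P_\tau=(1+\tau g)P_0$ belongs to $\mathcal P$ and is within $\epsilon$ of $P$. By (1), $k(\tau)=K_{P_\tau}(t)$ equals $E_\tau\Phi/(E_\tau L)^2$ and is smooth in $\tau$. Also $E_\tau(G-L)=0$ and $E_\tau J=1$ for all $\tau$. Differentiating these identities gives $k'(0)=\dot k(g)$.

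For a fixed set $W$, let $g_W=E_{P_0}(g\mid M\cap W)$ and $i(W)=E_{P_0}g_W^2$. The $j$th observation has likelihood ratio $1+\tau g_{W_j}$. The Fisher information of the sample therefore satisfies
$$
I_p(\tau)\le\frac{p\int i\,dF_p}{1-\tau_0\sup|g|}.
$$

The bounded function $i$ is upper semicontinuous on $\mathcal W$. Indeed, if $W_n\to W$ and $x>1$, then $W_n\subset xW$ eventually, so $i(W_n)\le i(xW)$. For every configuration, $\xi\cap xW=\xi\cap W$ once $x$ is near enough to 1. The $\sigma$-fields of $M\cap xW$ thus decrease to that of $M\cap W$ as $x\downarrow1$, and reverse martingale convergence gives $i(xW)\to i(W)$. By the portmanteau theorem,
$$
\limsup\int i\,dF_p\le\int i\,dF=\mathcal I(g).
$$

Let $\pi$ be a continuously differentiable density on $[-\tau_0,\tau_0]$ that vanishes at the endpoints and has $I_\pi=\int\pi'^2/\pi<\infty$. The van Trees inequality (Gill and Levit 1995) states that for every estimator,
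$$
\int E_{P_\tau}\{T_p-k(\tau)\}^2\pi(\tau)\,d\tau\ \ge\ \frac{(\int k'\pi)^2}{\int I_p\pi+I_\pi}.
$$
Multiply by $p$, let $p\to\infty$, and then let $\tau_0\to0$. The left side of (a) is then at least $\dot k(g)^2/\mathcal I(g)>V'$. Since $V'<V$ was arbitrary, (a) follows. ∎

We now verify the two statements at the end of Section 3. If $P$ has densities, the law of $(M/\theta)\cap B$ tends to that of $M\cap B$ in total variation, because dilation acts continuously on each $L^1(\mathbb R^{dn})$. The preceding proof then applies to the stronger metric.

Next, given $P'\in\mathcal P$, fill the cubes of a large, uniformly shifted grid with independent restrictions of $P'$. The resulting stationary law is ergodic, being a suspension of a Bernoulli shift. As the cubes grow, it converges to $P'$ in total variation on bounded sets. Since $B$ meets at most $2^d$ cubes, $M(B)^4$ is uniformly integrable, so the law converges in $\rho$ and its value of $K(t)$ converges too. For fixed $p$, the risk is lower semicontinuous under this convergence. Restricting the supremum in (a) to ergodic laws therefore does not change it.

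**Proof of Proposition 2.** Consider first any $P\in\mathcal P$ and any $f$ as in Lemma 4. By part (i) of that lemma, the signed measure $E\{fM(dx)\}$ is translation invariant within $(0,Q)$, so
$$
E\{fM(dx)\}\text{ is a constant multiple of Lebesgue measure on }(0,Q).\tag{12}
$$
Since $\int_0^Q(h-1/Q)\,dx=0$, we get $E\{f(G-L)\}=0$. Taking $f$ to be the residual of $G-L$ after projection on $\mathcal U$ shows that $G-L\in\mathcal U$. Hence $\|\psi_c\|^2\ge V$ for every $c$, with equality exactly when $\psi_c\perp\mathcal U$.

Here $\varphi(z)=1\{|z|\le t\}/(Q-|z|)$ and $b=2t$. Up to an additive constant, $\lambda^2\psi_c/2$ equals
$$
\Psi(\xi)=\sum_{x<y}\varphi(y-x)-\sum_x\{\kappa\,bh(x)+\kappa'\},\qquad \kappa=\frac{\lambda c}{b},\quad\kappa'=\frac{\lambda(K-c)}{Q},
$$
where the sums are over events in $(0,Q)$. We have $bh'(x)=\varphi(x)-\varphi(Q-x)$ almost everywhere, and $bh(0)=bh(Q)=-\log(1-t/Q)$.

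Suppose $\psi_c\perp\mathcal U$ along a sequence $t\uparrow Q$, with either $c=b$ throughout or $c=K$ throughout. Define
$$
\xi_y=(M-y)\cap(0,Q),\qquad A_0(\xi)=\sum_x\varphi(x),\qquad A_Q(\xi)=\sum_x\varphi(Q-x),
$$
and $\kappa''=\kappa\,bh(0)+\kappa'$. As $y$ increases, the events of $\xi_y$ drift to the left, enter at $Q$ and leave at 0. Entries and exits almost surely do not coincide, since $P$ has densities. Thus
$$
\Psi(\xi_y)-\Psi(\xi_0)=\kappa\int_0^y(A_0-A_Q)(\xi_x)\,dx+\sum_{\substack{0<x<y\\x+Q\in M}}\{A_Q(\xi_x)-\kappa''\}-\sum_{\substack{0<x<y\\x\in M}}\{A_0(\xi_x)-\kappa''\}.\tag{13}
$$

Let $q$, $q_0$ and $q_Q$ be the densities, with respect to the unit Poisson law on $(0,Q)$, of the law of $\xi_0$ and of the finite measures
$$
E\,\#\{x\in(0,1):x\in M,\ \xi_x\in\cdot\,\},\qquad E\,\#\{x\in(0,1):x+Q\in M,\ \xi_x\in\cdot\,\}.
$$
The last two densities exist because, for a Poisson null set, the counts vanish almost surely under a Poisson law and hence under $P$.

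Take $C\subset(0,Q)$ and $y$ small, and multiply (13) by $Y_C(M)$, which equals $Y_{C-x}(\xi_x)$ for $0\le x\le y$. The left side then has expectation $E\{\Psi(Y_{C-y}-Y_C)\}$, which is 0 by Lemma 4(i). On the right side, apply Campbell's formula, divide by $y$ and let $y\downarrow0$. Dominated convergence applies because $A_0$ and $A_Q$ are bounded by a constant times the number of events. Since the functions $Y_C$ determine finite signed measures, we conclude that almost everywhere
$$
\kappa(A_0-A_Q)q+(A_Q-\kappa'')q_Q-(A_0-\kappa'')q_0=0.\tag{14}
$$

As $t\uparrow Q$, $\kappa$ tends to a limit $\kappa_0>0$ and $\kappa'$ stays bounded, so $\kappa''\to\infty$. For a fixed configuration, $A_0$ and $A_Q$ are eventually constant. Hence (14) forces $q_0=q_Q$, and then $(A_0-A_Q)(\kappa q-q_0)=0$. The eventual value of $A_0-A_Q$ is $\sum_x\{(Q-x)^{-1}-x^{-1}\}$, which is nonzero for almost every nonempty configuration. Therefore
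$$
q_0=q_Q=\kappa_0q\qquad\text{for almost every nonempty configuration.}
$$

By stationarity, the identity for $q_Q$ implies
$$
E\sum_{y\in M\cap(0,Q)}w\{y,M\cap(0,y)\}=\kappa_0\int_0^QEw\{y,M\cap(0,y)\}\,dy
$$
for every measurable $w\ge0$ that vanishes on the empty configuration. That is, the conditional intensity $\lambda^*$ of $M\cap(0,Q)$ equals $\kappa_0$ after the first event. The Janossy density at $x_1<\cdots<x_n$ is $\prod_i\lambda^*(x_i)\exp(-\int_0^Q\lambda^*)$ (Daley and Vere-Jones 2003, Section 7.2). For $n\ge1$ it therefore has the form $\kappa_0^n\,j(x_1)$, with $j$ not depending on $n$.

Reversing the direction and using $q_0$, the same density has the form $\kappa_0^n\,j^*(x_n)$. The case $n=2$ shows that $j$ is almost everywhere constant. Writing $\Pi$ for the Poisson law on $[0,Q]$ with intensity $\kappa_0$, we obtain
$$
P|_{[0,Q]}=\omega\,\Pi+(1-\omega)\,\delta_\emptyset\quad\text{for some }\omega>0,\tag{15}
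$$
and $\lambda=\omega\kappa_0$. This is the condition in (b). If $c=b$, then $\kappa_0=\lambda$, so $\omega=1$, which is the condition in (a).

Conversely, suppose (15) holds for some $\kappa_0$ and $\omega$. Then $K=b/\omega$, so $c=K$ gives $\kappa=\kappa_0$ and $\kappa'=0$. Thus $\psi_K$ is an affine function of the $\psi_b$ belonging to $\Pi$. By (9) and (15), $E(\psi_KY_C)$ is unchanged when $C$ is translated within $(0,Q)$, so $\psi_K\perp\mathcal U$. When $\omega=1$, we also have $\psi_b=\psi_K$. ∎

**Proof of Proposition 3.** Let $P_\infty$ be the law of $\mathbb Z+X$, with $X$ uniform on $(0,1)$. Under $P_k$, the waiting times tend to 1 in probability and the time from a fixed point to the next event becomes uniform. So $P_k\to P_\infty$ weakly. By Markov's inequality applied to a sum of $n$ waiting times,
$$
P_k\{M(B)>n\}\le e^{2r_1}(1+1/k)^{-kn}\le e^{2r_1}2^{-n}
$$
for $k\ge1$, so the convergence holds in $\rho$. The $K$ function of $P_\infty$ equals 2 on $(1,2)$ and hence is continuous at $t$.

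By (6), $\tilde V$, $\hat V$ and $\breve V$ converge to their values at $P_\infty$. Also by (6), $V$ is an infimum of functions that are continuous at $P_\infty$, so $\limsup V(P_k)\le V(P_\infty)$.

Under $P_\infty$, $s$ is a function of $X$, and $E\{sM(dx)\}=s(x\bmod1)\,dx$. By (12), $s$ is constant. It has mean 0, so $V(P_\infty)=0$.

It remains to show that no $\psi_c$ is constant under $P_\infty$. The number $N$ of events in $[0,Q]$ is 3 if $X<0.55$ and 2 otherwise. Therefore
$$
\psi_0=\frac{2(N-1)}{Q-1}-\frac{4N}{Q}+2
$$
is not constant, as $Q\ne2$. For $c\ne0$ and $X<0.55$, $\psi_c$ is a constant minus $2c\sum_{i=0}^2h(X+i)$, where
$$
bh(x)=-\log\{1-\min(x,t)/Q\}-\log\{1-\min(Q-x,t)/Q\}.
$$
Apart from two points, $h''\ge0$ on $(0,Q)$ and $h''>0$ on $(0,t)$. Hence the sum is strictly convex in $X$ on some interval and is not constant. ∎
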